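# Tensor-based image fusion under localized inter-image changes: Recoverable shapes and stability

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous cherchons quelles régions modifiées le modèle de Tucker couplé permet d'éliminer en fusion d'images hyperspectrales et multispectrales. La scène a des rangs spatiaux égaux, un cœur inversible dans chaque bande multispectrale, et reste suffisamment inchangée. Sans bruit, et pour un changement générique sur son support, la reconstruction exacte équivaut à une condition de type Hall. Un algorithme algébrique la réalise. Le conditionnement limite est calculé pour un flou par blocs et de grands changements gaussiens, petits devant l'image.

**Abstract** – We ask which changed regions the coupled Tucker model can remove in hyperspectral and multispectral image fusion. We consider scenes with equal spatial ranks and a core that is nonsingular in each of the $L$ multispectral bands, under rank conditions requiring enough of the scene to be unchanged. For every separable blur and every support of the change, with generic values on that support, noiseless recovery is equivalent to a Hall-type matching condition. When it holds, an algebraic algorithm recovers the scene without knowing the ranks or the support. For $d\times d$ block averaging and a change of all bands on a union of blocks, the condition is $e+1-1/d\leqslant L$, where $e$ is the elongation of the region. We also compute the limiting convergence factor of linearized block coordinate descent, for a fixed core and Gaussian changes on dilations of such a region, with $e<L$, that carry a vanishing share of the scene. It is below one exactly when the inequality is strict.

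## 1 Introduction

A hyperspectral image (HI) has many bands and coarse pixels, while a multispectral image (MI) has few bands and fine pixels. Image fusion estimates the high-resolution image (HRI) underlying both. Coupled tensor models solve this problem with exact recovery guarantees, using the canonical polyadic [1] or the Tucker decomposition [2].

When the images are taken on different dates, the scene may have changed. Sparse changes were estimated by regularized optimization in [3]. Recovery guarantees exist for spectral variations in block-term models [4], for image-specific polyadic components [5], and for unregistered images [6]. Borsoi et al. [7, 8] represented localized changes by a second Tucker tensor. They gave an algebraic algorithm, CT-STAR, and a block coordinate descent (BCD) algorithm, CB-STAR.

Their guarantees, however, leave out typical localized changes. The result for CB-STAR [8, Theorem 3] assumes generic factors, which spread the change over the whole image. CT-STAR needs the blur to be injective on the spatial factors of the change (Section 3.1). This fails for a generic change filling a single HI pixel under block averaging.

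We ask *which changed regions can be removed*. The answer depends on their shape and cannot be read from the multilinear ranks. Theorem 1 reduces recoverability to two linear systems, under weaker assumptions than those of [7], and gives an algorithm. Theorem 2, the main result, solves these systems for generic changes on an arbitrary support, when the core of the scene has square nonsingular bands. Theorem 3 gives the limiting conditioning of the CB-STAR cost for large Gaussian changes under block averaging. To our knowledge, neither the dependence on the support nor this limit has been determined before.

**Notation:** Tensors are calligraphic. We write $\times_k$ for the mode-$k$ product, $[\![\mathcal G;A_1,A_2,A_3]\!]$ for the Tucker product, $X_{(k)}$ for the mode-$k$ unfolding and $X_\ell$ for band $\ell$ of $\mathcal X$. The order $\prec$ is that of symmetric matrices. For an $L\times L$ array of square blocks, $\operatorname{Tr}_L$ is the sum of the diagonal blocks. "Generic" means outside a proper algebraic subset.

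## 2 Imaging model with localized changes

In the noiseless model of [7], the HI $\mathcal Y_h\in\mathbb R^{N_1\times N_2\times L_h}$ and the MI $\mathcal Y_m\in\mathbb R^{M_1\times M_2\times L}$ are

$$\mathcal Y_h=\mathcal Z\times_1P_1\times_2P_2,\qquad \mathcal Y_m=\mathcal Z\times_3P_3+\mathcal H. \tag{1}$$

The matrices $P_k$ are known and have full row rank. The HRI $\mathcal Z=[\![\mathcal G;A_1,A_2,A_3]\!]$ has multilinear rank $(K_1,K_2,K_3)$. The *change* $\mathcal H=\Psi\times_3P_3$ is the observed part of the variability tensor $\Psi$.

Let $B_k$, with $K_k'$ columns, be a basis of the column space of $H_{(k)}$. Let $G_1,\dots,G_L$ be the bands of $\mathcal G\times_3P_3A_3$. The bands of the MI are then

$$Y_\ell=A_1G_\ell A_2^\top+H_\ell,\qquad H_\ell=B_1D_\ell B_2^\top. \tag{2}$$

We call $\mathcal Z$ *recoverable* if every solution $(\mathcal Z',\mathcal H')$ of (1), with multilinear ranks at most those of $(\mathcal Z,\mathcal H)$, has $\mathcal Z'=\mathcal Z$. Equivalently, all global minimizers of the CB-STAR least-squares cost with these ranks return $\mathcal Z$.

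Let $\Pi_k$ be the orthogonal projector onto $(\operatorname{span}P_kB_k)^\perp$, and set $\check A_k=\Pi_kP_kA_k$. The positive results use three assumptions.

* **A1.** $\operatorname{rank}Y_{m(k)}=K_k+K_k'$ for $k\in\{1,2\}$.
* **A2.** $[G_1\check A_2^\top\cdots G_L\check A_2^\top]$ and $[G_1^\top\check A_1^\top\cdots G_L^\top\check A_1^\top]$ have full row rank.
* **A3.** $\operatorname{rank}Y_{h(3)}=K_3$, and either $P_3A_3$ has full column rank or both $P_1A_1$ and $P_2A_2$ do.

Assumption A3 is the usual one without variability [2]. All three follow from the hypotheses of [7, Theorem 1], which give $\check A_k$ full column rank. We do not require $K_k+K_k'\leqslant N_k$, or even $K_k\leqslant N_k$.

Assumptions A1 and A2 say that enough of the scene is unchanged. Take a generic scene with $K_1=K_2=K$. They hold for every change that misses $K$ rows and $K$ columns of the MI, and the footprints of at least $K/\min(K_3,L)$ rows and as many columns of the HI. Indeed, $B_k$ vanishes on the missed indices, where $A_k$ has full column rank. Moreover, $\check A_k$ retains the untouched rows of $P_kA_k$, and the $G_\ell$ span $\min(K_3,L)$ generic matrices.

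## 3 Recoverability and algorithms

### 3.1 Algebraic solution

Consider the perturbations of $A_1$ that the HI cannot see and the change can absorb:

$$\mathbb U_1=\{U\in\mathbb R^{M_1\times K_1}:\ P_1U=0,\ \ \exists W\ \forall\ell,\ UG_\ell=H_\ell W\}. \tag{3}$$

Define $\mathbb U_2$ likewise from $P_2$, $G_\ell^\top$ and $H_\ell^\top$. Under A1–A3 these are the only obstructions, and Alg. 1 succeeds in their absence. Its equations $EY_\ell=Y_\ell F$ are a standard device for block diagonalization (see, e.g., [9]). Here the HI selects the block that belongs to the scene.

**Algorithm 1.** *Input:* $\mathcal Y_h$, $\mathcal Y_m$, $P_1,P_2,P_3$. *Output:* the HRI.

1. Compute the affine space $\mathbb L$ of tensors $\mathcal X$ such that $\mathcal X\times_1P_1\times_2P_2=\mathcal Y_h\times_3P_3$ and, for some $E,F$, $X_\ell=EY_\ell=Y_\ell F$ for all $\ell$.
2. For $k\in\{1,2\}$, let $\widehat B_k$ be a basis of the span of the mode-$k$ fibers of all $\mathcal Y_m-\mathcal X$ with $\mathcal X\in\mathbb L$. Let $\widehat B_k^\perp$ be a basis of its orthogonal complement.
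3. Let $\widehat A_1,\widehat A_2,\widehat A_3$ be bases of the column spaces of $[Y_\ell\widehat B_2^\perp]_\ell$, $[Y_\ell^\top\widehat B_1^\perp]_\ell$ and $Y_{h(3)}$.
4. With these factors, solve (1)–(2), which are linear in $\mathcal G$ and the $D_\ell$.

**Theorem 1.** *If $\mathcal Z$ is recoverable, then $\mathbb U_1=\mathbb U_2=\{0\}$. Conversely, if $\mathbb U_1=\mathbb U_2=\{0\}$ and A1–A3 hold, then $\mathcal Z$ is recoverable and Alg. 1 returns it.*

*Proof.* Let $U\neq0$ and $W$ be as in (3). Then $\mathcal Z'=[\![\mathcal G;A_1+U,A_2,A_3]\!]\neq\mathcal Z$ and $H_\ell'=H_\ell(I-WA_2^\top)$ solve (1), and no rank has increased. The case of $\mathbb U_2$ is symmetric.

For the converse, let $(\mathcal Z',\mathcal H')$ be any solution with admissible ranks, and put $\mathcal X=\mathcal Z'\times_3P_3$. By A1, the row space of $Y_{m(k)}=X_{(k)}+H'_{(k)}$ equals the sum of the row spaces of the two terms. It therefore contains that of $X_{(k)}$, so $\mathcal X\in\mathbb L$. In particular, $\mathcal Z\times_3P_3\in\mathbb L$.

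By A1, $[A_k\ B_k]$ has full column rank. For any $\mathcal X\in\mathbb L$, band $\ell$ of $\mathcal X-\mathcal Z\times_3P_3$ thus has the following form in these bases:

$$\begin{bmatrix}E_{11}G_\ell&E_{12}D_\ell\\E_{21}G_\ell&E_{22}D_\ell\end{bmatrix}=\begin{bmatrix}G_\ell F_{11}&G_\ell F_{12}\\D_\ell F_{21}&D_\ell F_{22}\end{bmatrix}.$$

Its spatial degradation is zero. Multiplying that equation on the right by $\Pi_2$ gives $P_1(A_1E_{11}+B_1E_{21})G_\ell\check A_2^\top=0$. Hence, by A2,

$$P_1(A_1E_{11}+B_1E_{21})=0.$$

Applying $\Pi_1$ gives $\check A_1E_{11}=0$, so $\check A_1G_\ell F_{11}=0$ for all $\ell$. By A2, $F_{11}=0$ and then $E_{11}=0$. It follows that $B_1E_{21}\in\mathbb U_1$, with $W$ any solution of $B_2^\top W=F_{21}$. Thus $E_{21}=0$ and, symmetrically, $F_{12}=0$. Every $\mathcal X\in\mathbb L$ therefore satisfies

$$X_\ell=A_1G_\ell A_2^\top+B_1E_{22}D_\ell B_2^\top. \tag{4}$$

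If $\mathcal X=\mathcal Z'\times_3P_3$, its mode-1 rank is at most $K_1$, so the last term vanishes. The spatial factor spaces of $\mathcal Z'$ are then those of $\mathcal Z$. By A3, the spectral space and the core agree too.

Finally, by (4), the mode-$k$ fibers of $\mathcal Y_m-\mathcal X$ lie in $\operatorname{span}B_k$, and they span it when $\mathcal X=\mathcal Z\times_3P_3$. So step 2 is correct. Step 3 is correct because $Y_\ell\widehat B_2^\perp=A_1G_\ell A_2^\top\widehat B_2^\perp$, where $A_2^\top\widehat B_2^\perp$ has full row rank, and likewise in mode 2. In step 4, the MI determines the $G_\ell$, and A3 then determines the core. ∎

CT-STAR behaves differently. Its mode-1 factor lies in the range of $\widehat C(P_1\widehat C)^\dagger$, where $\widehat C$ is an orthonormal basis of $\operatorname{span}[A_1\ B_1]$. This range is orthogonal to $\operatorname{span}B_1\cap\ker P_1$. If that intersection is nonzero, CT-STAR fails for generic $A_1$. Thus [7, Theorem 1] should be read with equality in its condition (14).

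### 3.2 Recoverable shapes

Let $S$ be any set of triples (row, column, band) of the MI, and let $\mathcal H$ be supported on $S$. A *slot* is a pair $(i,\ell)$ of a row and a band. For a set $J$ of columns, put

$$\Gamma(J)=\{(i,\ell):(i,j,\ell)\in S\text{ for some }j\in J\}.$$

A row is *full* in a set $T$ of slots if all its $L$ slots belong to $T$. Let $\nu(T)$ be the dimension of the space of vectors in $\ker P_1$ supported on the full rows of $T$. Define

$$\delta_1=\max_J\big(|J|-|\Gamma(J)|+\nu(\Gamma(J))\big)-\max_J\big(|J|-|\Gamma(J)|\big), \tag{5}$$

where $J$ may be empty. Define $\delta_2$ by exchanging rows and columns and using $P_2$. These integers do not depend on the scene.

**Theorem 2.** *Suppose that $K_1=K_2=K$ and that every $G_\ell$ is nonsingular. For every $S$, all $P_1,P_2$, and generic $\mathcal H$ supported on $S$,*

$$\dim\mathbb U_k=K\delta_k,\qquad k\in\{1,2\}.$$

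*Hence $\mathcal Z$ is not recoverable if $\delta_1+\delta_2>0$. If $\delta_1=\delta_2=0$ and A1–A3 hold, it is recoverable and Alg. 1 returns it.*

Matroids are a classical tool for generic ranks of matrices with fixed and free entries [10]. In (3) each free entry occurs $K$ times, but the proof shows that a matching still decides the rank.

We use the Rado–Perfect theorem [11]. Given subsets $\Gamma_1,\dots,\Gamma_n$ of a matroid with rank function $\operatorname{rk}$, the largest number of them having distinct representatives that form an independent set is $\min_J\big(\operatorname{rk}(\bigcup_{j\in J}\Gamma_j)+n-|J|\big)$.

*Proof.* Let $a$ be the first maximum in (5). Consider the linear map

$$(U,W)\mapsto(UG_\ell-H_\ell W)_{\ell\leqslant L},\qquad P_1U=0,\quad W\in\mathbb R^{M_2\times K}. \tag{6}$$

We show that its kernel has dimension $Ka$ for generic $\mathcal H$.

*Lower bound.* Fix $J$. Restrict $W$ to be supported on the rows indexed by $J$, and $U$ on the full rows of $\Gamma(J)$. Such pairs form a space of dimension $K(|J|+\nu(\Gamma(J)))$. Their images vanish outside the slots in $\Gamma(J)$, so they lie in a space of dimension $K|\Gamma(J)|$. The kernel therefore has dimension at least $Ka$ for every $\mathcal H$ supported on $S$.

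*Upper bound.* Represent slot $(i,\ell)$ by the corresponding coordinate vector of $\mathbb R^{M_1}\otimes\mathbb R^L$, taken modulo $\ker P_1\otimes(1,\dots,1)$. In the resulting matroid, $\operatorname{rk}T=|T|-\nu(T)$. By the Rado–Perfect theorem, $M_2-a$ columns $j$ can be assigned distinct slots $(i_j,\ell_j)\in\Gamma(\{j\})$ that form a set $T$ with $\nu(T)=0$.

Let $\mathcal H$ equal one at the entries $(i_j,j,\ell_j)$ and zero elsewhere, and let $(U,W)$ be in the kernel of (6). If row $i$ is not full in $T$, then row $i$ of some $H_\ell$ is zero. Since $G_\ell$ is nonsingular, row $i$ of $U$ is zero. So $U$ is supported on the full rows of $T$, and $\nu(T)=0$ forces $U=0$.

The remaining equations say exactly that row $j$ of $W$ vanishes for each assigned column $j$. The kernel thus has dimension $Ka$ for this $\mathcal H$. By semicontinuity and the lower bound, the same holds generically.

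The same argument with $P_1$ replaced by the identity shows that $\{W:H_\ell W=0\ \forall\ell\}$ generically has dimension $K$ times the second maximum in (5). The space $\mathbb U_1$ is the quotient of the kernel of (6) by this space. The case $k=2$ is symmetric, and Theorem 1 gives the rest. ∎

The criterion simplifies when all bands change on a region $R$ of pixels. Write $i\sim j$ if $(i,j)\in R$, and $\operatorname{rows}(J)=\{i:i\sim j\text{ for some }j\in J\}$. Define

$$e_1=\max_J\frac{|J|}{|\operatorname{rows}(J)|},$$

over nonempty sets of columns that meet $R$, and define $e_2$ by transposition. The *elongation* of $R$ is $e=\max(e_1,e_2)$. For a rectangle it is the aspect ratio. By *block averaging* we mean that $P_1$ and $P_2$ average disjoint groups of $d\geqslant2$ pixels. We then set $\kappa=1-1/d$.

**Corollary 1.** *Let $S=R\times\{1,\dots,L\}$. If $e\leqslant L-1$, then $\delta_1=\delta_2=0$ for all $P_1,P_2$. Under block averaging, if $R$ is a union of HI pixels, then*

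$$\delta_1=\delta_2=0\iff e+\kappa\leqslant L. \tag{7}$$

*Proof.* Columns missing $R$ add the same constant to both maxima in (5), so we discard them. We have $|\Gamma(J)|=L|\operatorname{rows}(J)|$ and $\nu(\Gamma(J))\leqslant|\operatorname{rows}(J)|$. In the second setting, $\nu(\Gamma(J))=\kappa|\operatorname{rows}(J)|$. Under the stated inequalities, both maxima are therefore zero. If instead $e_1+\kappa>L$, the first maximum is positive. The second is either zero or attained at a nonempty $J$, where $\nu(\Gamma(J))>0$. In both cases $\delta_1>0$. ∎

### 3.3 Optimization-based solution

We now quantify the loss of accuracy and speed near the threshold (7). Let $\mathbb T_Z$ and $\mathbb T_H$ be the tangent spaces at $\mathcal Z$ and $\mathcal H$ to their manifolds of fixed multilinear rank. Let $\mathsf A(\mathcal V)=(\mathcal V\times_1P_1\times_2P_2,\ \mathcal V\times_3P_3)$. Denote by $\rho$ the squared cosine of the smallest angle between $\mathsf A\mathbb T_Z$ and $\{0\}\times\mathbb T_H$.

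Such angles have two standard meanings (cf. [12, 13]), valid when $\mathsf A$ is injective on $\mathbb T_Z$.

* Linearize the CB-STAR problem at the truth and minimize exactly over $\mathcal H$ and $\mathcal Z$ in turn. A sweep applies the two orthogonal projectors to the error, so its contraction factor is $\rho$.
* Under white Gaussian noise, $1/(1-\rho)$ is the largest factor by which not knowing $\mathcal H$ raises the Cramér–Rao bound of a linear functional of $\mathcal Z$.

We consider the following regime, with $m\to\infty$.

* **B1.** The blur is block averaging. The region $R$ is a fixed union of HI pixels with $e<L$. The change has i.i.d. centered Gaussian entries, in all bands, on the dilation of $R$ that replaces each pixel by $m\times m$ pixels.
* **B2.** $\mathcal G$, $A_3$ and $P_3$ are fixed, $K_1=K_2=K$, and every $G_\ell$ is nonsingular.
* **B3.** For $k\in\{1,2\}$, $A_k$ has orthonormal columns, its restriction to the changed indices tends to zero, and $A_k^\top P_k^\top P_kA_k\to\Sigma_k\succ0$.

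For example, B3 holds if fixed, linearly independent smooth profiles are sampled and orthonormalized on grids with $M_k/m\to\infty$.

Let $G=[G_1\cdots G_L]$, and let $\widetilde G_n$ be the bands of $\mathcal G\times_3A_3$. Put $\Lambda=d^{-1}\sum_n\widetilde G_n\Sigma_2\widetilde G_n^\top\succ0$ and

$$Q^{\rm hid}=G^\top(GG^\top)^{-1}G,\qquad Q^{\rm vis}=G^\top(GG^\top+\Lambda)^{-1}G.$$

Among the $d$ rows $i$ of $R$ in each HI row, set $Q_i=Q^{\rm vis}$ for one and $Q_i=Q^{\rm hid}$ for the others.

Given $r\in\mathbb R$ and $K\times K$ matrices $T_j\succ0$, one for each column of $R$, define

$$\Omega_i=Q_i-rI,\qquad C_i=I_L\otimes\Big(\sum_{j\sim i}T_j\Big)^{-1},\qquad \Xi_i=C_i(C_i-\Omega_i)^{-1}C_i-C_i.$$

Call $r$ *feasible* if the $T_j$ can be chosen so that, for all $i$ and $j$,

$$C_i\succ\Omega_i,\qquad \Theta_j:=T_j^{-1}+\sum_{i\sim j}\operatorname{Tr}_L\Xi_i\prec0. \tag{8}$$

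Let $\rho_1$ be the infimum of the feasible $r$, and let $\theta_1=\|\operatorname{Tr}_LQ^{\rm hid}\|\in[1,L]$. Define $\rho_2$ and $\theta_2$ by exchanging the spatial modes. Finally, put

$$\omega(\alpha,\beta)=\sin^2\min\{\arcsin\sqrt\alpha+\arcsin\sqrt\beta,\ \pi/2\},$$

the classical spectral edge for two random projections [14].

**Theorem 3.** *Under B1–B3, $\rho\to\max(\rho_1,\rho_2)$ in probability. Moreover, $\rho_k<1$ if and only if $e_k+\kappa<L$. If $R$ is a rectangle, then*

$$\omega(\kappa/L,\ e_k/L)\leqslant\rho_k\leqslant\omega(\theta_k/L,\ e_k/L). \tag{9}$$

The lower bound holds for every scene in this regime and any number of hyperspectral bands. If the $G_\ell$ are multiples of orthogonal matrices, then $\theta_k=1$. A square change then has limiting contraction factor at most $4(L-1)/L^2$, and for $L\geqslant3$ limiting noise amplification at most $L^2/(L-2)^2$.

Step 2 of the proof is a Lehner-type edge formula [15]. Close versions appear in [16, 17], and we derive the one needed here. Step 3 uses the idea of operator scaling [18].

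*Proof.* **Step 1: reduction to a random matrix.** Every $\mathcal V\in\mathbb T_Z$ can be written as

$$[\![\mathcal C;A_1,A_2,I]\!]+[\![\mathcal G;U,A_2,A_3]\!]+[\![\mathcal G;A_1,V,A_3]\!],$$

where $U\perp A_1$ and $V\perp A_2$ are free. The three terms are orthogonal in the MI, which therefore controls $\|U\|$ and $\|V\|$. The HI then controls $\|\mathcal C\|$, since $\Sigma_k\succ0$. So $\mathsf A$ is bounded, and is bounded below on $\mathbb T_Z$, uniformly for large $m$.

Set $A_k$ to zero on the changed indices and orthonormalize it. By B3, this applies an orthogonal matrix tending to the identity, and so alters $\rho$ by $o(1)$. We may thus assume that $A_k$ vanishes there.

Dilation preserves $e$. Since $e<L$, the last paragraph of the proof of Theorem 2 shows that, almost surely, $B_k$ spans all vectors supported on the changed indices.

Split both images into four quadrants, according to whether the row and the column meet the change. Both tangent spaces split accordingly. The space $\mathsf A\mathbb T_Z$ vanishes where both are changed, and $\mathbb T_H$ vanishes where neither is. Hence $\rho$ is the larger of the squared cosines in the two mixed quadrants. We treat the quadrant with changed rows and call its squared cosine $\widehat\rho_1$.

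There, $\mathbb T_Z$ consists of the tensors $[\![\mathcal G;U,A_2,A_3]\!]$ with $U$ supported on changed rows. The elements of $\mathbb T_H$ have bands $H_\ell F$, with $F$ supported on unchanged columns. Replacing $F$ by $FA_2A_2^\top$ does not decrease the cosine, so we take $F=WA_2^\top$.

Each HI row of $R$ dilates to a strip of $dm$ rows. On this strip, $P_1^\top P_1$ has eigenvalue $1/d$ with multiplicity $m$, and zero otherwise. Diagonalizing it orthogonally preserves the law of $\mathcal H$. A row $u$ of $U$ then contributes $uG$ to the MI. Its squared norm in the HI is $u(\Lambda+o(1))u^\top$ or zero, according to the eigenvalue. Optimizing over $U$ row by row gives

$$\widehat\rho_1=\max_{W\neq0}\frac{\sum_pv_pQ_pv_p^\top}{\sum_p\|v_p\|^2}+o(1). \tag{10}$$

Here $W$ is indexed by the changed columns, $v_p$ is row $p$ of $[H_1W\cdots H_LW]$, and each $Q_i$ is repeated $m$ times.

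Scale the entries of $\mathcal H$ to variance $1/m$. Let $c_m$ be the array whose block $((i,\ell),j)$ is the corresponding $m\times m$ block of $H_\ell$, and let $\Omega=\bigoplus_i\Omega_i$. Identity tensor factors are implicit. The maximum in (10), minus $r$, has the sign of $\lambda_{\max}(c_m^\top\Omega c_m)$.

Independent real Gaussian matrices with this scaling converge strongly to a free circular family [19]: the norm of every $*$-polynomial converges almost surely. This extends to polynomials with fixed matrix coefficients [20]. Consequently,

$$\lambda_{\max}(c_m^\top\Omega c_m)\to\lambda_+(r):=\max\operatorname{spec}(c^*\Omega c),$$

where $c$ has free standard circular entries at the positions with $i\sim j$, and zeros elsewhere.

**Step 2: $r$ is feasible if and only if $\lambda_+(r)<0$.** Realize $c=u+v$ on the full Fock space. The nonzero entries of $u$ and $v^*$ are distinct creation operators, which satisfy $l_a^*l_b=\delta_{ab}$.

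Given (8), let $T$, $C$ and $\Xi$ be the corresponding block-diagonal matrices. The creation relations give $vTv^*=C^{-1}$. So $C^{1/2}vT^{1/2}$ is a contraction, and $v^*Cv\preceq T^{-1}$. They also give $u^*\Xi u=\bigoplus_j\sum_{i\sim j}\operatorname{Tr}_L\Xi_i$. Completing the square, with $C\succ\Omega$, yields

$$c^*\Omega c-v^*Cv=-c^*(C-\Omega)c+c^*Cu+u^*Cc-u^*Cu\preceq u^*\Xi u.$$

Therefore $c^*\Omega c\preceq\bigoplus_j\Theta_j\prec0$.

Conversely, let $\mathbb E$ be the entrywise vacuum expectation. The function $g(\lambda)=\mathbb E(\lambda-c^*\Omega c)^{-1}$ is analytic and positive definite for $\lambda>\lambda_+(r)$. Take its diagonal blocks as $T_j(\lambda)$.

The operator $x=\left[\begin{smallmatrix}0&c^*\\c&0\end{smallmatrix}\right]$ is a matrix-valued semicircular element. For a matrix $\Delta$, the series $h=\sum_{n\geqslant0}\mathbb E[\Delta(x\Delta)^n]$ thus satisfies $h=\Delta+\Delta\,\mathbb E[xhx]\,h$ whenever it converges absolutely [21, Ch. 9]. Take $\Delta=\operatorname{diag}(\lambda^{-1}I,\Omega)$ with $\lambda$ large. Then $h=\operatorname{diag}(g,f)$, where

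$$\lambda g=I+\Big(\bigoplus_j\sum_{i\sim j}\operatorname{Tr}_Lf_{ii}\Big)g,\qquad f=\Omega+\Omega C^{-1}f.$$

So $f=\Xi$. For large $\lambda$ we obtain $C\succ\Omega$ and $\Theta_j=\lambda I$.

As $\lambda$ decreases, this identity persists by analyticity while $C\succ\Omega$. Suppose that $C-\Omega$ first became singular at some $\lambda_0>\lambda_+(r)$. The trace of some $\Theta_j$ would then tend to $+\infty$, because the terms $C_i(C_i-\Omega_i)^{-1}C_i$ are positive and the others stay bounded. This contradicts $\Theta_j=\lambda I$. If $\lambda_+(r)<0$, any $\lambda\in(\lambda_+(r),0)$ therefore gives (8).

**Step 3: the limit and the threshold.** Fix $\eta>0$. For scalars $t_j>0$, put $s_i=\sum_{j\sim i}t_j$. Applying the definition of $e_1$ to the level sets of $\log t_j$ gives

$$\sum_i\log(1+s_i)\geqslant\sum_i\max_{j\sim i}(\log t_j)_+\geqslant e_1^{-1}\sum_j(\log t_j)_+.$$

Hence $\sum_i\log(1+s_i)-(e_1+\eta)^{-1}\sum_j\log t_j$ is coercive in $\log t$. At a minimizer, stationarity gives

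$$\sum_{i\sim j}\frac{t_j}{s_i}>\sum_{i\sim j}\frac{t_j}{1+s_i}=\frac1{e_1+\eta}. \tag{11}$$

Choose $\eta<L-e_1$ and $T_j=t_jI$. As $r\to\infty$, $\Theta_j$ tends to $(1/t_j-L\sum_{i\sim j}1/s_i)I\prec0$. So all large $r$ are feasible.

The function $\lambda_+$ is convex, continuous, nonincreasing and eventually negative. It is thus positive for $r<\rho_1$ and negative for $r>\rho_1$. Step 1 gives $\widehat\rho_1\to\rho_1$. In particular $\rho_1\leqslant1$, with strict inequality exactly when $r=1$ is feasible.

Write $O=(GG^\top)^{-1/2}G=[O_1\cdots O_L]$, so that $Q^{\rm hid}=O^\top O$. Put $\Phi(X)=\sum_\ell O_\ell XO_\ell^\top$ and $\Phi^*(X)=\sum_\ell O_\ell^\top XO_\ell$. Since $\Phi(X)\succeq O_1XO_1^\top$ and $O_1$ is nonsingular, the function

$$\log\det\Phi(X)-(1+\eta)\log\det X+\operatorname{tr}X$$

has a minimizer $X\succ0$. Stationarity gives $\Phi^*(\Phi(X)^{-1})\prec(1+\eta)X^{-1}$.

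Take $r=1$ and $T_j=t_j(\varepsilon X)^{-1}$. Then $C_i\succ0\succeq\Omega_i$. As $\varepsilon\to0$, the matrix $\varepsilon(\varepsilon I_L\otimes X+I-Q)^{-1}$ tends to $O^\top\Phi(X)^{-1}O$ for $Q=Q^{\rm hid}$, and to zero for $Q=Q^{\rm vis}\prec I$. The $d$ rows in one HI row share their columns and their value $s_i$. Therefore

$$\lim_{\varepsilon\to0}\frac{\Theta_j}{\varepsilon}\preceq\frac1{t_j}\Big[1-\big(L-\kappa(1+\eta)\big)\sum_{i\sim j}\frac{t_j}{s_i}\Big]X.$$

If $e_1+\kappa<L$, this is negative definite for small $\eta$ by (11). So $r=1$ is feasible.

Conversely, suppose that $r=1$ is feasible, and fix a nonempty set $J$ of columns. Keeping only these columns compresses $c^*\Omega c$. By Step 2, (8) is then solvable for the part of $R$ in $J$. Summing $\operatorname{tr}(T_j\Theta_j)$ over $J$ gives

$$K|J|+\sum_{i\in\operatorname{rows}(J)}\Big(\operatorname{tr}\big(I-C_i^{-1/2}\Omega_iC_i^{-1/2}\big)^{-1}-LK\Big)<0.$$

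Each trace is positive. It is at least $K$ when $Q_i=Q^{\rm hid}$, because $\Omega_i$ then has a $K$-dimensional kernel. Thus $|J|<(L-\kappa)|\operatorname{rows}(J)|$ for all $J$, that is, $e_1+\kappa<L$.

**Step 4: rectangles.** Let $R$ have size $w_1\times w_2$, and let $\beta=e_1/L=w_2/(Lw_1)$ and $0<r<1$. The matrices $T_j(\lambda)$ of Step 2 are equal by symmetry. So we may take $T_j=(w_2C)^{-1}$, where $C\succ0$ is now $K\times K$. With $C_r=C+rI$, condition (8) becomes $\Phi(I-C_r^{-1})\succ0$ together with

$$\frac1L\operatorname{Tr}_L\Big[\kappa(I_L\otimes C_r-Q^{\rm hid})^{-1}+(1-\kappa)(I_L\otimes C_r-Q^{\rm vis})^{-1}\Big]\prec(1-\beta)C^{-1}. \tag{12}$$

We have $0\preceq Q^{\rm vis}\preceq Q^{\rm hid}$. By the Woodbury identity, (12) implies the following inequality for $\gamma=\kappa$, and is implied by it for $\gamma=1$:

$$\frac\gamma L\,\Phi^*\big(\Phi(I-C_r^{-1})^{-1}\big)\prec(1-\beta)C_r^2C^{-1}-C_r. \tag{13}$$

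Define

$$\varphi(z)=\frac{(z+r-1)\big((1-\beta)r-\beta z\big)}{z}=r(1-\beta)+\beta(1-r)-\beta z-\frac{r(1-r)(1-\beta)}z.$$

On $z>1-r$, this function is negative if $r\leqslant\beta$. Otherwise its maximum there is $\big(\sqrt{r(1-\beta)}-\sqrt{\beta(1-r)}\big)^2$. Hence it exceeds $\alpha>0$ somewhere on $z>1-r$ exactly when $r>\omega(\alpha,\beta)$.

For $C=zI$ with $z>1-r$ and $\gamma=1$, inequality (13) reads $\theta_1/L<\varphi(z)$. This proves the upper bound in (9).

For the lower bound, let $r$ be feasible. Take $\gamma=\kappa$ and the trace inner product of (13) with the positive part $X$ of $I-C_r^{-1}$. Since $\Phi(X)\succeq\Phi(I-C_r^{-1})\succ0$, we have $X\neq0$, and the left side gives at least $\kappa K/L$. The right side gives the sum of $\varphi(z)$ over the eigenvalues $z>1-r$ of $C$. There are at most $K$ of them, so $\varphi(z)>\kappa/L$ for one. Thus $r>\omega(\kappa/L,\beta)$. ∎

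## 4 Examples

The values below are evaluated from the results above; no simulations were run. We use block averaging with $d=2$ and regions made of HI pixels.

Table 1 takes $L=10$, generic changes in all bands, and a generic scene with $K_1=K_2$ satisfying A1–A3. Condition (7) is then $e\leqslant9.5$.

**Table 1:** Recoverability of five changed regions ($\delta_2=0$ in each case).

| Region | Multilinear rank of $\mathcal H$ | $e$ | $\delta_1$ | Recoverable |
|---|---|---|---|---|
| $2\times18$ strip | $(2,18,10)$ | 9 | 0 | yes |
| $2\times20$ strip | $(2,20,10)$ | 10 | 1 | no |
| $20\times20$ square extended sideways by a $2\times20$ strip | $(20,40,10)$ | 10 | 1 | no |
| $20\times40$ rectangle | $(20,40,10)$ | 2 | 0 | yes |
| $200\times200$ square | $(200,200,10)$ | 1 | 0 | yes |

A new road of 40 pixels makes the HRI ambiguous, whereas a field of 40,000 pixels does not. The third region is contained in the fourth and has the same multilinear rank. No criterion based on ranks can separate them, and enlarging a change can restore recoverability. Alg. 1 is exact in the three recoverable cases. CT-STAR fails in all five, since $\operatorname{span}B_1$ meets $\ker P_1$ nontrivially.

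Table 2 shows that conditioning deteriorates well before uniqueness is lost, and that the number of multispectral bands largely controls it.

**Table 2:** Rounded bounds (9) on the limit of $\rho$ for rectangles. The upper bounds assume $\theta_1=\theta_2=1$.

| $L$ | Aspect ratio | Lower bound | Upper bound |
|---|---|---|---|
| 3 | 1 | 0.740 | 0.889 |
| 4 | 1 | 0.599 | 0.750 |
| 10 | 1 | 0.271 | 0.360 |
| 10 | 4 | 0.624 | 0.714 |
| 10 | 8 | 0.944 | 0.980 |

## 5 Conclusions

For scenes with square nonsingular core bands, and under A1–A3, a matching condition characterizes the supports on which a generic change can be removed. An algebraic algorithm succeeds on all of them. For block averaging and changes of all bands on unions of HI pixels, the condition is $e+1-1/d\leqslant L$. In the regime B1–B3, its strict form is exactly the condition for bounded limiting noise amplification.

The negative results concern the Tucker prior. They suggest that thin changes, such as roads or rivers, call for a prior on the support as well. We have not determined the exact support criterion for $K_1\neq K_2$, or the global behavior of CB-STAR.
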